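# AN EXACT LOWER BOUND FOR DISCRETE FIRST ORDER SMOOTHING SPLINES IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The mean square error of a smoothing spline can be governed by its behavior near the boundary (see RICE and ROSENBLATT [11]). In one dimension this effect can be reduced by letting the penalty vanish at the ends of the interval (see OEHLERT [10]). ROSENBLATT [12] studied observations on an $n\times n$ lattice in the unit square, fitted by a periodic function $g$ with a penalty proportional to $\int|\nabla g|^2$. He obtained the rate $n^{-4/3}$ for a smooth periodic regression function, and $n^{-6/5}$ when its values match across opposite sides but its normal derivatives do not.

That problem has to be discretized. Points in the plane have zero capacity, so the continuous criterion has infimum zero (see the discussion in [6]), and the series $r_{jk}$ of [12] diverges. Replacing derivatives by differences recovers, at low frequencies, the multiplier $(1+\lambda(j^2+k^2))^{-1}$ on which the leading terms of [12] rest. We ask how much can be gained by weighting the squared differences in an arbitrary way.

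Let $p_1,\dots,p_N$ be distinct points in a fixed compact convex region $D$ of the plane, and let

$$X_i=f(p_i)+\epsilon_i,\qquad \mathrm E\epsilon_i=0,\qquad \mathrm E\epsilon_i\epsilon_j=\delta_{ij}\sigma^2,\qquad \sigma>0 .$$

Given nonrandom weights $w_{ij}=w_{ji}\ge0$, the estimate $\hat g$ minimizes

$$\frac1N\sum_i(g_i-X_i)^2+\sum_{i<j}w_{ij}(g_i-g_j)^2 .\tag{1}$$

The weights may vary with position and direction and may join distant points. The error is measured at the design points:

$$\mathcal R(w,f)=\frac1N\sum_i\mathrm E(\hat g_i-f(p_i))^2 .$$

Write $\mathcal F(M_1,M_2)$ for the functions on $D$ whose gradient is bounded by $M_1$ and has Lipschitz constant at most $M_2$. Thus $\mathcal F(1,0)$ consists of the planes of slope at most one.

Let $\Omega\subset D$ be a measurable set of area $|\Omega|>0$. We call a sequence of designs *uniform on* $\Omega$ if their histogram densities $\rho_N$, for some grids of square bins of side $o(N^{-1/6})$, satisfy

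$$\int\big|\rho_N-|\Omega|^{-1}1_\Omega\big|\to0 .\tag{2}$$

This holds for the lattice points in a Jordan measurable set. It also holds almost surely for independent uniform points in any such $\Omega$, the error then being conditional on the design. Our main result is that under (2)

$$\lim_{N\to\infty}N^{2/3}\inf_w\sup_{f\in\mathcal F(1,0)}\mathcal R(w,f)=\kappa,\qquad \kappa=\frac94\Big(\frac{|\Omega|\sigma^4}{4\pi}\Big)^{1/3}.\tag{3}$$

Planes can of course be fitted faster by other means. The point of (3) is that it limits the method (1) on every class containing them. The constant depends on $\Omega$ only through its area, however irregular the boundary may be, and it is attained by a planar graph obtained from optimal transport. We also show that for *every* design there are weights giving error $O(N^{-2/3})$ on $\mathcal F(M_1,M_2)$, with no boundary conditions. Under (2) one set of weights can achieve this rate while coming arbitrarily close to $\kappa$ on the planes.

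The closest statistical work is that of SADHANALA, WANG and TIBSHIRANI [13] on lattices and of GREEN, BALAKRISHNAN and TIBSHIRANI [6] on neighborhood graphs of regular random designs. They prescribe the graph and obtain, in the plane, the rate $N^{-1/2}$ on first order Sobolev classes. We know of no earlier exact constant for the optimization over all graphs.

Several ideas in the proofs come from elsewhere. The connection between power diagrams and nonnegative weights that reproduce linear functions is explained by WARDETZKY et al. [16]. Matrices of the form (6) below occur in KITAGAWA, MÉRIGOT and THIBERT [8], who bound the first positive eigenvalue. SERRE [14] tests positive tensor fields against Brenier maps, and FATHI [4] constructs such fields from a Monge–Ampère equation. Plane waves are used as trial functions as in KRÖGER [9] and HARRELL and STUBBE [7]. Counting eigenvalues by coverings is the method of Birman, Solomyak and Rozenblum (see [2]).

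**THE SMOOTHING SPLINE.** Put $\langle g,h\rangle=N^{-1}\sum g_i\bar h_i$, with norm $\|\cdot\|$, and

$$(Lg)_i=N\sum_jw_{ij}(g_i-g_j),\qquad \mathcal E(g)=\langle Lg,g\rangle=\sum_{i<j}w_{ij}|g_i-g_j|^2 .$$

For vector valued sequences such as $p=(p_i)$, operators act on each coordinate and inner products are summed over the coordinates. The letter $C$ denotes constants depending only on $D$. The minimizer of (1) is $SX$, where $S=(I+L)^{-1}$. Hence

$$\mathcal R(w,f)=\|f-Sf\|^2+\frac{\sigma^2}N\operatorname{tr}S^2,\qquad \|f-Sf\|=\|SLf\|\le\|Lf\| .\tag{4}$$

The optimal weights are built from two functions on the plane,

$$\nu(y)=\frac3\pi(1+|y|^2)^{-4},\qquad \phi(y)=\frac1{2\pi}(1+|y|^2)^{-3}.$$

The first is a probability density, and direct computation gives

$$\nabla\phi=-y\nu,\qquad \int yy^T\nu=\tfrac14I,\qquad \frac1{4\pi}\int\frac{\nu^{3/2}}{\phi}=\frac1\pi\Big(\int\nu^{3/4}\Big)^2=\beta,\tag{5}$$

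where $\beta=(27/(16\pi))^{1/2}$.

Let $U(y)=\max_i(p_i\cdot y-c_i)$, and let $P_i$ be the convex polygonal cell on which the $i$th term is largest. Choose the $c_i$ to minimize $\int U\nu+N^{-1}\sum c_i$. This function is differentiable, and it is coercive once we normalize by $\min c_i=0$. At a minimum $\int_{P_i}\nu=1/N$ for each $i$ (compare [1]). Set $e_{ij}=P_i\cap P_j$ and

$$w^*_{ij}=\frac1{|p_i-p_j|}\int_{e_{ij}}\phi\,ds ,\tag{6}$$

where $ds$ is length. Only adjacent cells are joined, so the graph is planar. Write $L^*$ and $\mathcal E^*$ for its operator and form.

The outer normal of $P_i$ on $e_{ij}$ is $n_{ij}=(p_j-p_i)/|p_j-p_i|$. By the divergence theorem,

$$(L^*p)_i=-N\int_{P_i}\nabla\phi=N\int_{P_i}y\,\nu(y)\,dy .$$

Jensen's inequality and (5) now give, for every design and every vector $v$,

$$\|L^*(v\cdot p)\|^2\le\tfrac14|v|^2,\qquad \mathcal E^*(p)=\langle L^*p,p\rangle\le C .\tag{7}$$

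This controls the bias for planes. For the variance we need some local inequalities. Given a real vector $g$, let $G=g_i$ on $P_i$, and introduce the measures

$$m=\sum_{i<j}\frac{(g_i-g_j)^2}{|p_i-p_j|}\,ds|_{e_{ij}},\qquad H=\sum_{i<j}|p_i-p_j|\,n_{ij}n_{ij}^T\,ds|_{e_{ij}} .$$

Then $\|g\|^2=\int G^2\nu$ and $\mathcal E^*(g)=\int\phi\,dm$. The measure $H$ is the distributional Hessian of $U$. Since $|\nabla U|\le C$, we have $\operatorname{tr}H(Q)\le Cs$ for every square $Q$ of side $s$.

The gradient of $G$ is the measure $\sum_{i<j}(g_j-g_i)n_{ij}\,ds|_{e_{ij}}$. So for a smooth vector field $\Psi$ compactly supported in an open set $B$, the Schwarz inequality gives

$$\Big|\int G\operatorname{div}\Psi\Big|^2\le m(B)\int\Psi^T\,dH\,\Psi .\tag{8}$$

Let $G_B$ denote the mean of $G$ on $B$. On an open disc or square, the planar Sobolev–Poincaré inequality bounds $\int_B|G-G_B|^2$ by an absolute constant $C_0$ times the square of the total variation of $G$ in $B$ (see [3], Chapter 5). Suppose instead that $B$ is the image of such a set under $A^{1/2}$, where $A$ is positive definite and $\det A=1$. The total variation of $G\circ A^{1/2}$ on $A^{-1/2}B$ is

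$$\sum_{i<j}|g_i-g_j|\,|A^{1/2}n_{ij}|\operatorname{length}(e_{ij}\cap B).$$

The Schwarz inequality therefore gives

$$\int_B|G-G_B|^2\le C_0\operatorname{tr}(AH(B))\,m(B).\tag{9}$$

By a *condition* we mean a homogeneous linear equation in $g$. For an open square $Q$, let $2Q$ be the concentric square of twice the side. We claim that for each $\alpha>0$

$$\text{at most } C\det(I+\alpha H(2Q))^{1/2}\text{ conditions ensure }\ \alpha\int_QG^2\le m(2Q).\tag{10}$$

To see this, let $A$ be the positive multiple of $(I+\alpha H(2Q))^{-1}$ with determinant one, and put $\mu=\operatorname{tr}(AH)$. Then

$$\operatorname{tr}A+\alpha\mu(2Q)=2\det(I+\alpha H(2Q))^{1/2}.$$

Consider the ellipses $B=\{y+A^{1/2}x:|x|<s\}$ with $y\in Q$ and $s\le s_0=\frac14(|Q|/\operatorname{tr}A)^{1/2}$. They lie in $2Q$. The mass $\mu(B)$ is continuous in $s$ and tends to zero with $s$, because $\mu$ has a bounded density with respect to length on finitely many lines.

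Let $b_0$ be the overlap constant in the Besicovitch covering theorem. For each $y$ take the largest $s\le s_0$ for which $b_0C_0\alpha\mu(B)\le1$. Extract a subfamily whose closures cover $Q$ with overlap at most $b_0$. At most $b_0^2C_0\alpha\mu(2Q)$ of its members have $s<s_0$. By comparing areas, at most $C\operatorname{tr}A$ have $s=s_0$. Impose $G_B=0$ for each member and sum (9). This proves (10).

**THE RESULTS.** We begin with the variance for the weights (6). The lower bound for arbitrary weights comes next, and functions other than planes are treated last. Throughout, $r=N^{-1/6}$.

THEOREM 1. *For every design and every $\lambda>0$,*

$$\operatorname{tr}(I+\lambda L^*)^{-2}\le C(\log2N+\lambda^{-1}).\tag{11}$$

*If the designs satisfy* (2) *and $\lambda N^{1/3}$ tends to a finite positive limit, then*

$$\limsup_{N\to\infty}\ \lambda\operatorname{tr}(I+\lambda L^*)^{-2}\le\beta|\Omega|^{1/2}.\tag{12}$$

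Let $Z(\tau)$ be the number of eigenvalues of $L^*$ not exceeding $\tau$. If $d$ conditions ensure $\mathcal E^*(g)>\tau\|g\|^2$ for $g\ne0$, then $Z(\tau)\le d$. Also

$$\operatorname{tr}(I+\lambda L^*)^{-2}=\int_0^\infty\frac{2Z(s/\lambda)}{(1+s)^3}\,ds .\tag{13}$$

For $k\ge0$ divide the region between $[-2^k,2^k]^2$ and $[-2^{k+1},2^{k+1}]^2$ into twelve squares $Q$ of side $2^k$. The squares $2Q$ have bounded overlap, and

$$\sup_Q\nu\le C4^{-k}\inf_{2Q}\phi,\qquad \operatorname{tr}H(2Q)\le C2^k .$$

Apply (10) to those with $2^k\le N$, taking $\alpha$ to be a large constant times $\tau4^{-k}$. Each needs at most $C(1+\tau2^{-k})$ conditions. The region beyond these squares contributes to $\int G^2\nu$ at most

$$\max_ig_i^2\int_{|y|>N}\nu\le N\|g\|^2(1+N^2)^{-3}\le\frac{\|g\|^2}{2N}.$$

Thus, if $T\ge1$ is a power of two, at most $C(\log2N+\tau/T)$ conditions ensure

$$\int_{y\notin[-T,T]^2}G^2\nu\le\frac{\mathcal E^*(g)}\tau+\frac{\|g\|^2}{2N}.\tag{14}$$

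Take $T=1$, treat the central square in the same way, and replace $\tau$ by a constant multiple. The result is

$$Z(\tau)\le C(\log2N+\tau),\tag{15}$$

and (11) follows from (13).

Dilating the design by a factor $c$ divides $L^*$ by $c$. In proving (12) we may therefore assume $|\Omega|=1$. By (13), (15) and Fatou's lemma it is enough to show that for each $\tau>0$

$$\limsup_{N\to\infty} r^2Z(\tau/r^2)\le\beta\tau .\tag{16}$$

Fix $\tau$ and $0<\varepsilon<1$. We shall choose constants $T$, $K$ and $\ell$, in this order, and then let $N\to\infty$. By (14), $T$ can be chosen so that for large $N$ at most $\varepsilon r^{-2}$ conditions ensure

$$\int_{y\notin[-T,T]^2}G^2\nu\le\frac{\varepsilon r^2}{\tau}\mathcal E^*(g)+\frac{\|g\|^2}{2N}.\tag{17}$$

We next select $N-o(N)$ indices, called *regular*, such that for any sequence $i=i(N)$ of regular indices

$$\frac1{Nr^2}\sum_j\delta_{(p_j-p_i)/r}\to\text{Lebesgue measure, vaguely.}\tag{18}$$

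For this put $d_R(x)=\int_{|v|\le R}|\rho_N(x+rv)-1|\,dv$. By (2) and the continuity of translation in $L^1$, $\int_\Omega d_R\to0$ for fixed $R$. The same holds for some sequence $R=R_N\to\infty$. Hence $d_{R_N}$ tends to zero uniformly on subsets of $\Omega$ of area $1-o(1)$. Call $i$ regular if the bin containing $p_i$ meets this subset. By (2) there are $N-o(N)$ such indices, and (18) holds because the bins have side $o(r)$.

Call $y\in[-T,T]^2$ *good* if it is interior to a cell with regular index and

$$\operatorname{tr}H(\{y':|y'-y|<s\})\le Ks^2\qquad\text{for }0<s\le1 .$$

The cells with irregular index have total $\nu$-mass $o(1)$. Together with the weak type inequality for the maximal function of a measure, this shows that the points of $[-T,T]^2$ which are not good have area at most $C_T/K+o(1)$. Divide $[-T,T]^2$ into equal open squares of side $a\sim\ell r$, where $\ell\ge1$. A square is good if it contains a good point. The union $\mathcal B$ of the other squares has area at most $C_T/K+o(1)$, whatever $\ell$ may be.

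Apply (10) to the squares of $\mathcal B$ with $\alpha=C_T'\tau/(\varepsilon r^2)$. If $C_T'$ is large enough, the resulting conditions ensure

$$\int_{\mathcal B}G^2\nu\le\frac{\varepsilon r^2}{\tau}\mathcal E^*(g).\tag{19}$$

To count them, let $\eta$ be a smooth compactly supported probability density which is positive on $[-2,2]^2$. Let $\tilde U$ be the convolution of $U$ with $a^{-2}\eta(\cdot/a)$. For $y\in Q$ we have the matrix inequality $H(2Q)\le Ca^2D^2\tilde U(y)$. So the number of conditions is at most

$$C(a^{-2}+\alpha)\int_{\mathcal B}\det(I+D^2\tilde U)^{1/2}\le C(a^{-2}+\alpha)|\mathcal B|^{1/2}\Big(\int_{[-T,T]^2}\det(I+D^2\tilde U)\Big)^{1/2}.$$

The last integral is the area of the image of $[-T,T]^2$ under the injective map $y\mapsto y+\nabla\tilde U(y)$, and is at most $CT^2$. We can therefore fix $K$, independently of $\ell$, so that (19) needs at most $\varepsilon r^{-2}$ conditions for large $N$.

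It remains to treat the good squares. We claim that if $\ell$ is large enough, then for all large $N$ and every good $Q$

$$\text{at most }(1+\varepsilon)^3\frac{\tau}{4\pi r^2}\int_Q\frac{\nu^{3/2}}\phi\ \text{ conditions ensure }\ \int_QG^2\nu\le\frac{r^2}\tau\int_Q\phi\,dm .\tag{20}$$

It suffices to verify this along a subsequence of an arbitrary sequence of good squares. Take good points $y_N$ in them. We may assume $y_N\to y_*$, and we write $\nu_*=\nu(y_*)$. The functions

$$V_N(x)=a^{-2}\{U(y_N+ax)-U(y_N)-a\nabla U(y_N)\cdot x\}$$

are convex and nonnegative, and they vanish at the origin. Since $y_N$ is good, Green's formula bounds the mean of $V_N$ on the circle $|x|=R$ by $KR^2/(4\pi)$ for $R\le1/a$. The submean inequality then gives $V_N(x)\le CK|x|^2$ for $|x|\le1/(2a)$. Along a subsequence, $V_N$ converges locally uniformly to a convex $V$ with $0\le V\le CK|x|^2$, and $\nabla V_N\to\nabla V$ almost everywhere.

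The map $\nabla V_N$ carries $\nu(y_N+ax)\,dx$ to the measure in (18), with $a$ in place of $r$. By Fatou's lemma, for continuous $\psi\ge0$ of compact support,

$$\nu_*\int\psi(\nabla V)\,dx\le\int\psi\,dx .\tag{21}$$

This forces $V$ to grow quadratically. Indeed the convex set $\{V\le h\}$ contains a disc of radius $c\sqrt h$ about the origin. If it also contains a point at distance $R$, it contains a rectangle with sides $R/2$ and $c\sqrt h$. On the concentric rectangle with half these sides, convexity bounds the corresponding components of $\nabla V$ by $8h/R$ and $4\sqrt h/c$. So (21) yields

$$\nu_*cR\sqrt h/8\le128h^{3/2}/(cR).$$

Hence $V(x)\ge c'|x|^2$ for some $c'>0$.

For each fixed $R$ and large $N$ it follows that $|\nabla V_N(x)|\ge V_N(x)/|x|\ge c'R/2$ on $|x|\ge R$. The functions $\psi(\nabla V_N)$ thus vanish outside a fixed disc, and dominated convergence gives equality in (21). The slopes that support a convex function at two distinct points form a null set. Consequently $|\partial V(B)|=\nu_*|B|$ for compact $B$, which says that $\det D^2V=\nu_*$ in the sense of Alexandrov.

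An entire convex Alexandrov solution of this equation, with a positive constant on the right, is a quadratic polynomial. This is Jörgens' theorem in its form for weak solutions (see [5], Chapter 4). Thus

$$V(x)=\tfrac12x^TH_*x,\qquad\det H_*=\nu_*,\qquad H_*\le CKI .$$

In particular $H_*$ lies in a compact set of positive definite matrices depending only on $T$ and $K$.

Now map $Q$ onto the unit square $Q_0$ by translation and dilation, and carry $G$, $m$ and $a^{-2}H$ along. Denote the results by $G_N$, $m_N$ and $H_N$. They satisfy (8) and (9). The convergence of $V_N$ shows that $H_N\to H_*\,dx$ vaguely on the plane. Put

$$\Lambda=(1+\varepsilon)\ell^2\tau\nu_*/\phi(y_*).$$

Require $G_N$ to be orthogonal to all Neumann eigenfunctions of the form $\int_{Q_0}\nabla F^TH_*^{-1}\nabla F$ with eigenvalue at most $\Lambda$. For large $N$ these conditions ensure

$$\Lambda\int_{Q_0}G_N^2\le m_N(Q_0).\tag{22}$$

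Otherwise there would be a subsequence of functions satisfying them with $\int_{Q_0}G_N^2=1$ and $m_N(Q_0)<\Lambda$. Divide $Q_0$ into $k^2$ equal squares and apply (9) with $A=I$. The squared $L^2$ distance from $G_N$ to the functions constant on these squares has upper limit at most $C_0\Lambda k^{-2}\operatorname{tr}H_*$. As $k$ is arbitrary, a further subsequence converges in $L^2(Q_0)$. Its limit $F$ has norm one and is orthogonal to the same eigenfunctions. By (8),

$$\Big|\int F\operatorname{div}\Psi\Big|^2\le\Lambda\int\Psi^TH_*\Psi$$

for all smooth $\Psi$ compactly supported in $Q_0$. So $F$ has a square integrable gradient and $\int\nabla F^TH_*^{-1}\nabla F\le\Lambda$, contradicting the orthogonality.

Since $a\sim\ell r$, (22) implies the inequality in (20) for large $N$. By Weyl's law the number of conditions is asymptotic to $\Lambda(\det H_*)^{1/2}/(4\pi)$ as $\Lambda\to\infty$. This is uniform on compact sets of positive definite $H_*$, by monotonicity of the eigenvalues and comparison with a finite net. So $\ell$ can be fixed in advance, in terms of $T,K,\tau,\varepsilon$, to make the number at most $(1+\varepsilon)\Lambda\nu_*^{1/2}/(4\pi)$. This proves (20).

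Add (17), (19) and (20), and use (5). For large $N$, at most $r^{-2}\{(1+\varepsilon)^3\beta\tau+2\varepsilon\}$ conditions ensure

$$\Big(1-\frac1{2N}\Big)\|g\|^2\le(1+2\varepsilon)\frac{r^2}\tau\mathcal E^*(g).$$

That number therefore bounds $Z(\tau/((1+3\varepsilon)r^2))$ for large $N$. Since $\tau$ and $\varepsilon$ are arbitrary, (16) holds and Theorem 1 is proved.

We now show that no other weights do better. Let $f_1$ and $f_2$ be the two coordinate functions, and put

$$\theta=(2\beta\sigma^2|\Omega|^{1/2})^{1/3},\qquad\text{so that}\qquad\kappa=\tfrac34\theta^2 .$$

THEOREM 2. *Suppose that the designs satisfy* (2). *For every sequence of nonrandom symmetric nonnegative weights,*

$$\liminf_{N\to\infty}N^{2/3}\,\frac{\mathcal R(w,f_1)+\mathcal R(w,f_2)}2\ge\kappa .\tag{23}$$

*For the weights $w=\theta N^{-1/3}w^*$,*

$$N^{2/3}\sup_{f\in\mathcal F(1,0)}\mathcal R(w,f)\to\kappa .\tag{24}$$

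*In particular* (3) *holds.*

By (4), (7) and (12), the upper limit in (24) is at most $\theta^2/4+\beta\sigma^2|\Omega|^{1/2}/\theta=\kappa$. So only (23) needs proof. Dividing both the design points and the observations by $|\Omega|^{1/2}$ reduces it to the case $|\Omega|=1$.

Put $z=Sp$ and $b=p-z=Lz$. The expression in (23) equals

$$\tfrac12\|b/r^2\|^2+\sigma^2r^2\operatorname{tr}S^2 .\tag{25}$$

Pass to a subsequence along which it tends to its lower limit $\gamma$, which we may suppose finite. Then

$$\|z-p\|=O(r^2),\qquad\mathcal E(z)=\langle b,z\rangle=O(r^2).\tag{26}$$

No bound on $\mathcal E(p)$ is available, since the weights are arbitrary. For this reason the trial functions will be evaluated at the points $z_i$.

Fix a grid of open squares $Q$ of side $\delta$, and retain those for which $\omega_Q=|Q\cap\Omega|/\delta^2$ is positive. By (26), along a further subsequence,

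$$\frac1{r^2\delta^2}\sum_{\substack{i<j\\ z_i,z_j\in Q}}w_{ij}(z_i-z_j)(z_i-z_j)^T\to A_Q$$

for each $Q$, with $A_Q$ positive semidefinite. We first show that

$$\liminf r^2\operatorname{tr}S^2\ge\sum_Q\frac{\delta^2\omega_Q^4}{4\pi(\det A_Q)^{1/2}} ,\tag{27}$$

where a term with singular $A_Q$ is read as $+\infty$.

For $F\in L^2(\mathbb R^2)$, let $(JF)_i$ be $\rho_N(p_i)^{-1/2}$ times the mean of $F$ over the bin containing $p_i$. By the Schwarz inequality $J$ has norm at most one. The functions

$$e(x)=\delta^{-1}1_Q(x)\exp(\mathrm i\,\xi\cdot x),\qquad\xi\in(2\pi/\delta)\mathbb Z^2,$$

are orthonormal as $Q$ and $\xi$ vary. Comparing the Hilbert–Schmidt norms of $S$ and $J^*SJ$, and using the Schwarz inequality again, we have for any $h\neq0$

$$\operatorname{tr}S^2\ge\sum_{Q,\xi}\langle SJe,Je\rangle^2,\qquad\langle SJe,Je\rangle\ge\frac{|\langle Je,h\rangle|^2}{\|h\|^2+\mathcal E(h)} .\tag{28}$$

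Fix $R$, and a smooth $\chi$ compactly supported in $Q$ with $0\le\chi\le1$ and $\int_\Omega\chi>0$. For $|\xi|\le R/r$ set $\psi(x)=\chi(x)\exp(\mathrm i\,\xi\cdot x)$ and $h_i=\psi(z_i)$. The Lipschitz constant of $\psi$ is $O(1/r)$. Thus $\|h-\psi(p)\|=O(r)$, and the oscillation of $\psi$ on a bin is $o(1)$. Also $\rho_N^{1/2}\to1_\Omega$ in $L^2$. It follows that, uniformly in these $\xi$,

$$\langle Je,h\rangle=\int\rho_N^{1/2}e\bar\psi+o(1)=\delta^{-1}\int_\Omega\chi+o(1),\qquad\|h\|^2\le\delta^2+o(1).$$

Moreover

$$|h_i-h_j|^2\le(\chi(z_i)-\chi(z_j))^2+\chi(z_i)\chi(z_j)\,(\xi\cdot(z_i-z_j))^2 .$$

By (26) the first term contributes $O(r^2)$ to $\mathcal E(h)$. Hence $\mathcal E(h)\le\delta^2r^2\xi^TA_Q\xi+o(1)$, and

$$\langle SJe,Je\rangle\ge\frac{(\delta^{-2}\int_\Omega\chi)^2}{1+r^2\xi^TA_Q\xi}-o(1).$$

There are $O(r^{-2})$ such frequencies, and the points $r\xi$ lie on a lattice with cell area $(2\pi r/\delta)^2$. So (28) bounds $r^2\operatorname{tr}S^2$ below by Riemann sums, up to $o(1)$. Let $N\to\infty$, and then let $\chi\uparrow1_Q$ and $R\to\infty$. Since $\int(1+\xi^TA\xi)^{-2}d\xi=\pi(\det A)^{-1/2}$, we obtain (27). In particular each $A_Q$ is nonsingular.

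For the bias, let $u$ be a smooth function on the plane whose Hessian lies between two positive multiples of $I$. Then

$$\tfrac12\|b/r^2\|^2\ge r^{-2}\langle Lz,\nabla u(z)\rangle-\tfrac12\|\nabla u(z)\|^2 ,$$

and $\|\nabla u(z)\|^2\to\int_\Omega|\nabla u|^2$ by (2) and (26). Every term of

$$\langle Lz,\nabla u(z)\rangle=\sum_{i<j}w_{ij}(z_i-z_j)\cdot(\nabla u(z_i)-\nabla u(z_j))$$

is nonnegative, by convexity. We keep only those with $z_i,z_j$ in the same square $Q$.

Let $x_Q$ be the center of $Q$. Given $0<\varepsilon<1$, if $\delta$ was taken small enough then $D^2u\ge(1-\varepsilon)D^2u(x_Q)$ on each $Q$. Also $\operatorname{tr}(AB)\ge2(\det A\det B)^{1/2}$ for positive definite $2\times2$ matrices. Therefore (25) and (27) give

$$\gamma\ge\sum_Q\delta^2\Big\{2(1-\varepsilon)\big(\det A_Q\det D^2u(x_Q)\big)^{1/2}+\frac{\sigma^2\omega_Q^4}{4\pi(\det A_Q)^{1/2}}\Big\}-\frac12\int_\Omega|\nabla u|^2 .$$

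The expression in braces is at least $\sigma(2(1-\varepsilon)/\pi)^{1/2}\omega_Q^2(\det D^2u(x_Q))^{1/4}$, which no longer involves the weights. As $\delta\to0$, $\sum\omega_Q^21_Q\to1_\Omega$ in $L^1$. Hence

$$\gamma\ge\sigma\Big(\frac2\pi\Big)^{1/2}\int_\Omega(\det D^2u)^{1/4}-\frac12\int_\Omega|\nabla u|^2 .\tag{29}$$

This extends to every Lipschitz convex $u$ on the plane, with $D^2u$ the density of the absolutely continuous part of its Hessian. For this, mollify $u$ at scale $\varepsilon$ and add $\varepsilon|x|^2$. The first and second derivatives converge almost everywhere. Fatou's lemma applies to the first integral and dominated convergence to the second.

Let $\nu_T$ be $\nu$ conditioned on $|y|\le T$. By the theorems of Brenier and McCann ([15], Theorems 2.12 and 4.8) there is a convex $u$ whose gradient carries $1_\Omega\,dx$ to $\nu_T\,dy$, and every such $u$ satisfies

$$\nu_T(\nabla u)\det D^2u=1\qquad\text{almost everywhere in }\Omega .$$

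These theorems require no regularity of $\Omega$. We can take $u$ Lipschitz on the plane, by replacing it with the supremum of its supporting planes of slope at most $T$. Then

$$\int_\Omega(\det D^2u)^{1/4}=\int\nu_T^{3/4},\qquad\int_\Omega|\nabla u|^2=\int|y|^2\nu_T ,$$

and the shape of $\Omega$ has disappeared. Apply (29) to $\theta u$ and let $T\to\infty$. By (5),

$$\gamma\ge\sigma(2\beta\theta)^{1/2}-\tfrac14\theta^2=\tfrac34\theta^2=\kappa .$$

This proves Theorem 2.

For functions other than planes a second quantity enters the bias. Put $\Gamma_i=N\sum_jw_{ij}|p_i-p_j|^2$. If $f\in\mathcal F(M_1,M_2)$, Taylor's formula gives

$$|(Lf)_i-\nabla f(p_i)\cdot(Lp)_i|\le\tfrac12M_2\Gamma_i .\tag{30}$$

For $w^*$, (7) bounds only the mean $\langle\Gamma,1\rangle=2\mathcal E^*(p)$, whereas we need a bound on $\|\Gamma\|$. We obtain one by applying the construction to subsets of the design.

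THEOREM 3. *For any $N$ distinct points of $D$ there are weights $w$, depending only on the points, such that for all $\lambda>0$, all $M_1,M_2\ge0$ and all $f\in\mathcal F(M_1,M_2)$,*

$$\mathcal R(\lambda w,f)\le C\Big\{(M_1+M_2)^2\lambda^2+\frac{\sigma^2}{N}\Big(\frac1\lambda+\log^22N\Big)\Big\}.\tag{31}$$

*In particular $\lambda=N^{-1/3}$ gives error $O(N^{-2/3})$, uniformly over all designs in $D$.*

Let $\mathcal W$ be the set of weights for which

$$\|Lp\|\le C_1,\qquad\operatorname{tr}(I+\lambda L)^{-2}\le C_1(\log^22N+\lambda^{-1})\quad\text{for all }\lambda>0 ,$$

where $C_1$ is a sufficiently large constant depending only on $D$. The trace of a convex function of a symmetric matrix is convex in the matrix, so $\mathcal W$ is convex. It is closed, and it is bounded because $\mathcal E(p)\le C_1\|p\|$ and the points are distinct. We claim that

$$\text{if }h\ge0\text{ and }\|h\|\le1,\text{ then }\langle\Gamma(w),h\rangle\le C\text{ for some }w\in\mathcal W .\tag{32}$$

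Split the indices into $Y_0=\{i:h_i\le1\}$ and $Y_k=\{i:2^{k-1}<h_i\le2^k\}$, $k\ge1$. The proportion $\pi_k$ of indices in $Y_k$ is at most $4^{1-k}$, so at most $C\log2N$ classes are nonempty. Within $Y_k$ use $2^{k/2}\pi_k$ times the weights (6) formed from that class alone, and put no weight between classes. Then $L$ is the direct sum of the operators $2^{k/2}L_k^*$, where $L_k^*$ belongs to the design $Y_k$. By (7) and (11),

$$\|Lp\|^2\le\tfrac12\sum_k2^k\pi_k\le C,\qquad\langle\Gamma,h\rangle\le C\sum_k2^{3k/2}\pi_k\le C,$$

$$\operatorname{tr}(I+\lambda L)^{-2}\le C\sum_{Y_k\ne\emptyset}\big(\log2N+2^{-k/2}\lambda^{-1}\big)\le C(\log^22N+\lambda^{-1}).$$

This determines $C_1$ and proves (32).

The vectors $\Gamma(w)$, $w\in\mathcal W$, form a nonempty compact convex set. Its element $\Gamma^0$ of least norm satisfies $\|\Gamma^0\|^2\le\langle\Gamma(w),\Gamma^0\rangle$ for every $w\in\mathcal W$. If $\Gamma^0\ne0$, take $h=\Gamma^0/\|\Gamma^0\|$ in (32) to get $\|\Gamma^0\|\le C$. For weights in $\mathcal W$ that produce $\Gamma^0$, (30) gives $\|Lf\|\le C(M_1+M_2)$. Now (31) follows from (4).

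The same argument can be carried out with an arbitrarily small loss in the constant of Theorem 2.

COROLLARY 1. *Fix $\sigma$ and a sequence of designs satisfying* (2). *For every $\varepsilon>0$ there are weights and a constant $C_\varepsilon$ such that, for all large $N$ and all $M\ge0$,*

$$N^{2/3}\sup_{f\in\mathcal F(1,M)}\mathcal R(w,f)\le\kappa+\varepsilon+C_\varepsilon M^2 .$$

Put $\lambda=\theta r^2$. Replace $\mathcal W$ by the compact convex set $\mathcal W'$ defined by

$$\sup_{|v|\le1}\|L(v\cdot p)\|^2\le\tfrac14+\varepsilon,\qquad\lambda\operatorname{tr}(I+\lambda L)^{-2}\le\beta|\Omega|^{1/2}+\varepsilon .$$

It contains $w^*$ for large $N$. Let $\Gamma^0$ again have least norm, and suppose that $\|\Gamma^0\|\to\infty$ along a subsequence. Take $h=\Gamma^0/\|\Gamma^0\|$ and $k_N=\lfloor\frac12\log_2\|\Gamma^0\|\rfloor$. In the preceding construction merge $Y_0,\dots,Y_{k_N}$ into one class, and let $L$ act there as the operator $L^*$ of that class.

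The merged class omits $o(N)$ points, so it still satisfies (2), and both (7) and (12) apply to it. The other classes add $O(2^{-k_N})$ to the first quantity defining $\mathcal W'$ and $O(\lambda\log^2N+2^{-k_N/2})$ to the second. The weights thus belong to $\mathcal W'$ for large $N$. But then

$$\|\Gamma^0\|\le\langle\Gamma,h\rangle\le C2^{k_N}\le C\|\Gamma^0\|^{1/2},$$

a contradiction. So $\|\Gamma^0\|$ stays bounded.

For $f\in\mathcal F(1,M)$ we have $|\nabla f(p_i)-\nabla f(p_1)|\le CM$. With the weights that produce $\Gamma^0$, (30) therefore gives $\|Lf\|\le(\frac14+\varepsilon)^{1/2}+C_\varepsilon M$. Multiply these weights by $\lambda$ and apply (4), using $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$. The corollary follows on renaming $\varepsilon$.

On the lattice of [12] we have $N=n^2$ and $|\Omega|=1$. Reweighting then improves $n^{-6/5}$ to $n^{-4/3}$ for every $f$ with Lipschitz gradient. On any class containing the planes of slope at most one, no nonrandom nonnegative weights bring the maximum error below

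$$\Big(\tfrac94(4\pi)^{-1/3}+o(1)\Big)\sigma^{4/3}n^{-4/3},\qquad\tfrac94(4\pi)^{-1/3}=0.9677\ldots$$

This constant is exact for $\mathcal F(1,0)$ and is the limiting constant for $\mathcal F(1,M)$ as $M\to0$. Its value for fixed $M>0$, and the effect of weights chosen from the observations, are not determined here.
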